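\documentclass[aps,prx,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{bm,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Interaction order bounds synergy in Gibbs systems\\
with independent symmetric couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pairwise interactions can produce statistical synergy, so a negative
O-information $\Omega$ does not by itself reveal a high-order mechanism. We
prove that interaction order nevertheless limits synergy when the couplings
are not tuned. Consider a Gibbs distribution on finite alphabets whose
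interactions involve at most $k$ variables and are drawn independently from
label-symmetric laws (for spins, couplings with fair random signs). The
binding entropy $B$ and the negentropy $\N$ of the whole system satisfy
$\Prob\{B\ge (k-1)\N+t\}\le e^{-t/k}$ for every size, hypergraph, temperature
and external field, and the factor $k-1$ is optimal. In particular, every
zero-field pairwise Ising model with such couplings has $\E\Omega\ge0$ and
$\Prob\{\Omega\le-t\}\le e^{-t/2}$. These bounds come from a reverse Shearer
inequality, which also limits how much structure can be hidden from
subsystems. Finally, we determine what tuning can achieve in pairwise Ising
models with independent Gaussian couplings. If each mean is at most $\kappa$
standard deviations in size, the supremum of $\E B/\E\N$ is
$(1+o(1))\,\kappa/\sqrt{2\ln\kappa}$ as $\kappa\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

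The words ``high-order'' have two meanings in the study of complex systems.
A mechanism is of high order when its Hamiltonian couples three or more
variables in a single term. A behaviour is of high order, or synergistic, when
the joint statistics contain patterns that are hard to see in smaller groups.
Usually only behaviours can be measured, and one would like to know what they
imply about mechanisms.

Rosas, Mediano, Gastpar and Jensen~\cite{rosas2019} proposed to quantify
synergy with the O-information $\Omega=C-B$, the difference between the total
correlation and the binding entropy. To relate the two meanings, they simulated
five spins with independent Gaussian couplings of order up to $k$ at high
temperature. They observed that $\Omega$ stays near zero for $k=2$ and falls as
$k$ grows. Similar signatures have been found in dynamical
models~\cite{robiglio}. However, frustrated pairwise systems can also be
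synergistic~\cite{matsuda,rosas2022}, and it is now accepted that synergy does
not imply a high-order mechanism~\cite{perez}.

Existing rigorous results concern weak dependence or special families.
Caprioglio, Mediano and Berthouze~\cite{caprioglio} gave sign conditions for
synergy in weakly coupled Gaussian systems. Liardi \emph{et al.}~\cite{liardi}
showed that $\Omega\ge0$ on trees, while for Dirichlet-distributed laws on $n$
bits its mean decreases linearly with $n$. Varley~\cite{varley} proposed
$B-(k-1)C$ as an indicator of dependence of order above $k$. Menesse \emph{et
al.}~\cite{menesse} showed that, near the uniform distribution, a component of
order $k$ contributes to $C$ and $B$ in the ratio $1:(k-1)$.

This paper shows that the ratio $k-1$ persists, as an upper bound, at all
coupling strengths and on all hypergraphs. The hypothesis is that the
interactions are independent and favour no labelling of the states, as in the
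experiment of Ref.~\cite{rosas2019} and in the standard models of spin glasses.
The bound concerns the whole system. It compares $B$ with the negentropy, which
equals $C$ when the individual variables are uniform. Under this hypothesis
synergy is quantitative evidence about mechanisms: a zero-field pairwise Ising
model of any size has probability at most $2^{-10}$ of reaching
$\Omega\le-20$ bits. We then allow biased Gaussian couplings in pairwise Ising
models and find, with its sharp asymptotic constant, the synergy that a given
relative precision can support.

The main tool is Finner's generalisation of H\"older's
inequality~\cite{finner}. We combine it with the gauge symmetry used in
annealed counts of metastable states~\cite{tanaka,waclaw}. The result on biased
couplings uses the chain rule in a random order, as in
Ref.~\cite{radhakrishnan}.

Section~\ref{sec:fund} fixes the setting, Section~\ref{sec:main} states the
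main inequality, and Section~\ref{sec:under} derives its consequences for
synergy. Section~\ref{sec:tuned} treats tuned systems, and
Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Fundamentals}\label{sec:fund}

\subsection{Constraints and shared randomness}

Let $\bm X^n=(X_1,\dots,X_n)$ have distribution $\mu$ on a product of finite
alphabets $\mathcal X_i$, and write $\av{\cdot}$ for averages under $\mu$. For
$\gamma\subseteq\{1,\dots,n\}$, the variables inside and outside $\gamma$ are
$\bm X^\gamma$ and $\bm X_{-\gamma}$. Logarithms are natural. As in
Ref.~\cite{rosas2019}, the negentropy, total correlation and binding entropy
(or dual total correlation) are
\begin{align*}
\N&=\sum_i\ln|\mathcal X_i|-H(\bm X^n),\\
C&=\sum_iH(X_i)-H(\bm X^n),\\
B&=H(\bm X^n)-\sum_iH(X_i|\bm X_{-i}).
\end{align*}
The system is synergy-dominated when $\Omega=C-B<0$.

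Constraints can also be measured against any fixed product distribution
$\pi=\prod_i\pi_i$ of full support. With $D$ denoting relative entropy, put
$\N_\pi(\bm X^\gamma)=D(\mu_\gamma\|\pi_\gamma)$, so that
\begin{equation}\label{eq:Npi}
\N_\pi:=\N_\pi(\bm X^n)=C+\sum_iD(\mu_i\|\pi_i).
\end{equation}
The uniform distribution $\pi=u$ gives $\N$, and $\N=C$ when every $X_i$ is
uniform. The constraints lost by discarding the variables in $\gamma$ are
\begin{equation}\label{eq:Delta}
\Delta_\gamma:=\N_\pi-\N_\pi(\bm X_{-\gamma})
=\Big\langle\ln\frac{\mu(x^\gamma|x_{-\gamma})}{\pi(x^\gamma)}\Big\rangle .
\end{equation}
Summing over single variables gives
\begin{equation}\label{eq:sum}
\sum_i\Delta_{\{i\}}=B+\N_\pi .
\end{equation}
We also use the Gibbs variational inequality
\begin{equation}\label{eq:gibbsvar}
\E_PF\le D(P\|Q)+\ln\E_Qe^F .
\end{equation}

\subsection{Unbiased Hamiltonians}

Let $\mathcal E$ be a family of subsets of $\{1,\dots,n\}$, each with at least
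two elements. Absorbing the temperature in the potentials, we consider
\begin{equation}\label{eq:model}
\mu(x)=\frac1Z\exp\Big\{\sum_ia_i(x_i)+\sum_{e\in\mathcal E}\phi_e(x^e)\Big\}.
\end{equation}
The fields $a_i$ are fixed real functions, and the interactions $\phi_e$ are
random real functions. The symbols $\E$ and $\Prob$ refer to the choice of the
Hamiltonian. The quantities $B$, $C$, $\N$ and $\Omega$ are computed for each
realisation of $\mu$, so they are random variables. The Hamiltonian has
\emph{order at most $k$} if $|e|\le k$ for all $e\in\mathcal E$.

\begin{definition}\label{def:unbiased}
The Hamiltonian in Eq.~\eqref{eq:model} is \emph{unbiased} if
\begin{itemize}
\item[(A)] the functions $\phi_e$ are independent, and
\item[(B)] for each $i$ there is a transitive group $\Gamma_i$ of permutations
of $\mathcal X_i$ such that, for every $e\ni i$, applying an element of
$\Gamma_i$ to the argument $x_i$ leaves the law of $\phi_e$ unchanged.
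\end{itemize}
\end{definition}

The interactions need not be identically distributed, and no moment condition
is imposed. Random fields independent of the interactions are covered by
conditioning on them.

\begin{example}\label{ex:spins}
For spins $x_i=\pm1$, write $x_e=\prod_{i\in e}x_i$ and let
\begin{equation}\label{eq:spins}
\mu(x)\propto\exp\Big\{\sum_{e\ne\emptyset}J_ex_e\Big\}.
\end{equation}
This Hamiltonian is unbiased if the couplings $J_e$ with $|e|\ge2$ are
independent and each has the same law as its negative. This covers the
Edwards--Anderson, Sherrington--Kirkpatrick and mixed $p$-spin models. It also
covers arbitrary prescribed magnitudes $|J_e|$ with fair random signs. If all
terms have even order, then every spin is uniform and $\N=C$.
\end{example}

\section{A reverse Shearer inequality}\label{sec:main}

\subsection{Statement}

Shearer's inequality~\cite{shearer}, in its relative entropy form, says that
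$\sum_\gamma w_\gamma\Delta_\gamma\ge\N_\pi$ for every distribution, provided
that the weights $w_\gamma\ge0$ cover each index at least once. Synergy makes
this inequality loose: in an $n$-bit \texttt{xor}, discarding any one variable
destroys all the constraints. For unbiased Hamiltonians there is a converse,
in which interactions take the place of indices.

\begin{definition}\label{def:adm}
Weights $w_\gamma\ge0$ on the non-empty subsets of $\{1,\dots,n\}$ are
\emph{admissible} for $\mathcal E$ if
$\sum_{\gamma:\,\gamma\cap e\ne\emptyset}w_\gamma\le1$ whenever
$e\in\mathcal E$ or $|e|=1$.
\end{definition}

\begin{theorem}\label{thm:main}
For every unbiased Hamiltonian on $\mathcal E$, every fixed product
distribution $\pi$ of full support, and all fixed admissible weights,
\begin{equation}\label{eq:main}
\E\exp\Big\{\sum_\gamma w_\gamma\Delta_\gamma-\N_\pi\Big\}\le1 .
\end{equation}
Consequently $\sum_\gamma w_\gamma\E\Delta_\gamma\le\E\N_\pi$, and
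$\Prob\{\sum_\gamma w_\gamma\Delta_\gamma\ge\N_\pi+t\}\le e^{-t}$ for all
$t\ge0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Optimality}

Theorem~\ref{thm:main} gives all the universal inequalities of this form.

\begin{proposition}\label{prop:opt}
If non-negative weights are not admissible for $\mathcal E$, then some unbiased
spin Hamiltonian on $\mathcal E$ has $\sum_\gamma w_\gamma\Delta_\gamma>\N$
with probability one, for $\pi=u$.
\end{proposition}
\begin{proof}
Choose a set $e$ at which admissibility fails. Let $J_e$ be a fair sign (or
$J_e=1$ if $|e|=1$), and set all other couplings to zero. Then $\N>0$.
Discarding any spin of $e$ leaves the uniform distribution, so
$\Delta_\gamma=\N$ if $\gamma$ meets $e$, and $\Delta_\gamma=0$ otherwise.
\end{proof}

\section{Understanding the bound}\label{sec:under}

\subsection{Synergy and interaction order}

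\begin{corollary}\label{cor:order}
For every unbiased Hamiltonian of order at most $k$, with $k\ge2$, and every
$\pi$ as above,
\begin{equation}\label{eq:order}
\E\exp\Big\{\frac{B-(k-1)\N_\pi}{k}\Big\}\le1 .
\end{equation}
Hence $\E B\le(k-1)\E\N_\pi$ and $\Prob\{B\ge(k-1)\N_\pi+t\}\le e^{-t/k}$. In
particular, every zero-field pairwise Ising model with independent symmetric
couplings satisfies
\begin{equation}\label{eq:pair}
\E\Omega\ge0,\qquad\Prob\{\Omega\le-t\}\le e^{-t/2}\quad(t\ge0).
\end{equation}
\end{corollary}
\begin{proof}
The weights $w_{\{i\}}=1/k$ on single variables are admissible. Apply
Theorem~\ref{thm:main} and Eq.~\eqref{eq:sum}. For Eq.~\eqref{eq:pair}, take
$\pi=u$ and use $\N=C$.
\end{proof}

The factor $k-1$ cannot be lowered, since disjoint $k$-spin terms give
$B=(k-1)\N$ at every temperature. If all the variables are uniform on $q$
symbols, then $C+B\le n\ln q$, and the corollary yields
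\[
\E\Omega\ge-(1-2/k)\,n\ln q .
\]
This is the counterpart, for order $k$, of the unrestricted bound
$\Omega\ge-(n-2)\ln q$ of Ref.~\cite{rosas2019}.

Equation~\eqref{eq:order} can be read as a test that applies to a single
system. The number $\min\{1,e^{-[B-(k-1)\N]/k}\}$ is a valid $p$-value for the
hypothesis that the system was drawn from some unbiased ensemble of order at
most $k$. The hypergraph, the temperature and the laws of the couplings need
not be known.

When the variables are far from uniform, one can take $\pi_i=\E\mu_i$. Then
Eq.~\eqref{eq:Npi} gives
\begin{equation}\label{eq:fields}
\E B\le(k-1)\Big[\E C+\sum_iI(X_i;\bm\phi)\Big],
\end{equation}
where $I(X_i;\bm\phi)$ is the information that one sample of $X_i$ carries
about the interactions. The next example shows that this correction cannot be
dropped.

\begin{example}
Let $\mu\propto\exp\{\beta(x_1+x_2+x_3+\sum_{i<j}\epsilon_{ij}x_ix_j)\}$ with
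independent fair signs $\epsilon_{ij}$, and let $\beta\to\infty$. Seven of the
eight sign patterns have a unique ground state, and so $\Omega\to0$. The
all-negative pattern has three ground states, those with exactly one negative
spin, and $\Omega\to\ln(3/4)$. Thus $\E\Omega<0$ for large $\beta$.
\end{example}

Unobserved variables also matter. Summing over a connected cluster of hidden
variables leaves one effective interaction among its observed neighbours.
These effective interactions again satisfy Definition~\ref{def:unbiased}. So
Corollary~\ref{cor:order} holds for the observed variables, provided that $k$
also bounds the number of observed neighbours of each hidden cluster.

\subsection{Constraints across scales}

Synergy is meant to describe structure that smaller scales do not reveal. Let
$\N_\pi(m)$ be the average of $\N_\pi(\bm X^\gamma)$ over all sets of size $m$.
For general distributions it can vanish for every $m<n$ while $\N_\pi>0$.
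Unbiased Hamiltonians of low order cannot hide their constraints in this way.

\begin{corollary}\label{cor:scales}
Consider an unbiased Hamiltonian of order at most $k$. Let $2\le k\le m<n$ and
$p=\binom mk/\binom nk$. Then, for $t\ge0$,
\[
\E\N_\pi(m)\ge p\,\E\N_\pi,\qquad
\Prob\{\N_\pi(m)\le p\,\N_\pi-t\}\le e^{-t/(1-p)} .
\]
\end{corollary}
\begin{proof}
A set of at most $k$ indices meets a uniformly random set of size $n-m$ with
probability at most $1-p$. So the weights $w_\gamma=[(1-p)\binom nm]^{-1}$ on
sets of size $n-m$ are admissible. For them the exponent in
Eq.~\eqref{eq:main} is $[p\N_\pi-\N_\pi(m)]/(1-p)$.
\end{proof}

Disjoint $k$-spin terms attain the first bound for all $m$ at once. For
example, half of a large unbiased pairwise system retains on average about a
quarter of the constraints, or more. The corollary is an analogue, for Gibbs
distributions, of the classical limits on parity-check codes with short
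checks~\cite{gallager,shokrollahi}.

When the variables are uniform, the Tononi--Sporns--Edelman
complexity~\cite{tse} is $\mathrm{TSE}=\sum_{m=1}^n[\frac mnC-\N_u(m)]$. Since
$\sum_m\binom mk=\binom{n+1}{k+1}$, we obtain the tight bound
\[
\E\,\mathrm{TSE}\le\frac{(n+1)(k-1)}{2(k+1)}\,\E C .
\]

\subsection{Mixtures of orders}

For Gaussian couplings, the largest order can be replaced by a mean order.
Moreover, at weak coupling the ratio $\E[B+\N]/\E\N$ measures a mean order
directly.

\begin{proposition}\label{prop:gauss}
In Eq.~\eqref{eq:spins}, let all the $J_e$, including the fields, be
independent centred Gaussians with variances $\sigma_e^2$. Suppose that
$s_i^2:=\sum_{e\ni i}\sigma_e^2>0$ for all $i$, and put $v=\sum_e\sigma_e^2$
and $v_1=\sum_e|e|\sigma_e^2$.
\begin{itemize}
\item[(A)] Equation~\eqref{eq:order} holds for $\pi=u$ with $k$ replaced by
$\bar k=\max_i s_i^{-2}\sum_{e\ni i}|e|\sigma_e^2$.
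\item[(B)] If $\max_is_i^2\le\delta\le1$ then, with absolute implied constants,
\begin{gather*}
\E\N=\tfrac12v+O(\delta v),\qquad\E[B+\N]=\tfrac12v_1+O(\delta v_1),\\
\E\Omega=-\tfrac12\sum_{|e|\ge3}(|e|-2)\sigma_e^2+O(\delta v_1).
\end{gather*}
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

Part (B) proves, for weak coupling, the trend observed in
Ref.~\cite{rosas2019}. Its leading coefficients are the order weights of
Ref.~\cite{menesse}. Here the error is controlled uniformly in $n$, and $\mu$
need not be close to uniform.

\section{Relationship with tuned systems}\label{sec:tuned}

Pairwise systems can be strongly synergistic, so they must then violate
Definition~\ref{def:unbiased} or be rare realisations. This section measures
the required tuning in two ways.

\subsection{Information in the signs}

\begin{corollary}\label{cor:cost}
Fix the fields and the coupling magnitudes of a spin Hamiltonian of order at
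most $k$, with $k\ge2$. Let the vector $\bm\epsilon$ of coupling signs have an
arbitrary distribution, with negentropy $\N(\bm\epsilon)$. Then
$\E[B-(k-1)\N]\le k\,\N(\bm\epsilon)$.
\end{corollary}
\begin{proof}
Apply Eq.~\eqref{eq:gibbsvar} to $F=[B-(k-1)\N]/k$, with $Q$ the uniform law of
the signs, and use Eq.~\eqref{eq:order}.
\end{proof}

For zero-field pairwise models this reads $\E\Omega\ge-2\N(\bm\epsilon)$. Each
bit of net synergy among the spins requires at least half a bit of constraint
on the signs.

\subsection{Precision of the couplings}

We now let a designer choose the couplings, which are then implemented with
independent errors.

\begin{definition}
A pairwise Ising ensemble has \emph{precision at most $\kappa$} if
\[
\mu(x)\propto\exp\Big\{\sum_ib_ix_i+
\sum_{i<j}(m_{ij}+\sigma_{ij}g_{ij})x_ix_j\Big\},
\qquad|m_{ij}|\le\kappa\,\sigma_{ij},
\]
where $b_i$, $m_{ij}$ and $\sigma_{ij}\ge0$ are fixed and the $g_{ij}$ are
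independent standard Gaussians. Let $K(\kappa)$ be the supremum of $\E B/\E\N$
over all such ensembles, of all sizes, with $\E\N>0$.
\end{definition}

Corollary~\ref{cor:order} and a single pair of spins give $K(0)=1$. For
$\kappa>0$ the signs can carry negentropy of order $n^2$, so
Corollary~\ref{cor:cost} does not show that $K(\kappa)$ is finite.

\begin{theorem}\label{thm:precision}
For every $\kappa\ge0$ one has $K(\kappa)\le\frac32\kappa+26$. Moreover,
\begin{equation}\label{eq:K}
K(\kappa)=(1+o(1))\,\frac{\kappa}{\sqrt{2\ln\kappa}}
\qquad\text{as }\kappa\to\infty .
\end{equation}
Equation~\eqref{eq:K} also holds for the supremum of $\E B/\E C$ over
zero-field ensembles of precision at most $\kappa$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

Thus, to imitate the ratio $k-1$ of a $k$-spin interaction for large $k$, a
pairwise ensemble needs precision $(1+o(1))\,k\sqrt{2\ln k}$, and this
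suffices. Adding spins does not compensate for imprecise couplings. An
all-to-all antiferromagnet is asymptotically optimal. The restriction to
pairwise interactions is essential.

\begin{example}
Take a pairwise ensemble of precision at most $\kappa\sqrt L$, and add $L$
spins frozen to $+1$ by fields tending to infinity. Replace each pair coupling
by $L$ independent three-spin couplings, one through each frozen spin, with
mean $m_{ij}/L$ and standard deviation $\sigma_{ij}/\sqrt L$. Each new mean is
at most $\kappa$ standard deviations in size, and the original ensemble is
reproduced. The frozen spins add $L\ln2$ to $\N$, which is negligible when many
independent copies share them. Hence, with three-spin terms, $\E B/\E\N$ is
unbounded for every $\kappa>0$.
\end{example}

\section{Conclusion}\label{sec:concl}

For independent, label-symmetric interactions of order at most $k$, the mean
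binding entropy is at most $k-1$ times the mean negentropy, and large
violations are exponentially rare. This holds on every hypergraph and at every
temperature, including glassy phases. In a fully observed spin system with
uniform marginals, a large negative O-information is therefore evidence of
either high-order interactions or couplings that are biased or dependent. For
pairwise Ising models with Gaussian errors, Theorem~\ref{thm:precision}
determines asymptotically how much bias is needed.

Our statements concern exact entropies, and applications to data must account
for estimation bias~\cite{menesse}. We do not know whether the rate $1/k$ in
the tail bound is optimal. We also leave open whether Eq.~\eqref{eq:pair} holds
for every subsystem of a zero-field spin glass.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}[Finner~\cite{finner}]\label{lem:finner}
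Let $(Z_a)$ be a finite family of independent random elements. Let each
$f_\gamma\ge0$ be a function of $(Z_a)_{a\in A_\gamma}$, and let
$w_\gamma\ge0$ satisfy $\sum_{\gamma:\,a\in A_\gamma}w_\gamma\le1$ for every
$a$. Then $\E\prod_\gamma f_\gamma^{w_\gamma}\le\prod_\gamma(\E
f_\gamma)^{w_\gamma}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $f_\gamma(x)=\mu(x^\gamma|x_{-\gamma})/\pi(x^\gamma)$. By
Eq.~\eqref{eq:Delta} and Jensen's inequality, every realisation satisfies
\begin{equation}\label{eq:A1}
\exp\Big\{\sum_\gamma w_\gamma\Delta_\gamma-\N_\pi\Big\}
=\exp\Big\langle\ln\Big(\frac{\pi}{\mu}\prod_\gamma f_\gamma^{w_\gamma}\Big)
\Big\rangle
\le\sum_x\pi(x)\prod_\gamma f_\gamma(x)^{w_\gamma}.
\end{equation}
The partition function cancels in $\mu(x^\gamma|x_{-\gamma})$, and so do all
fields and interactions that do not meet $\gamma$. For fixed $x$, therefore,
$f_\gamma(x)$ is a function of the $\phi_e$ with $e\cap\gamma\ne\emptyset$.
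Write $\bar f_\gamma(x)=\E f_\gamma(x)$. Independence, admissibility on
$\mathcal E$ and Lemma~\ref{lem:finner} give
\begin{equation}\label{eq:A2}
\E\prod_\gamma f_\gamma(x)^{w_\gamma}\le\prod_\gamma\bar f_\gamma(x)^{w_\gamma}.
\end{equation}

We claim that $\bar f_\gamma(x)$ depends only on $x^\gamma$. Take
$j\notin\gamma$ and $\tau\in\Gamma_j$. Since $f_\gamma$ does not involve the
field $a_j$, replacing $x_j$ by $\tau x_j$ has the same effect on $f_\gamma$ as
composing the argument $x_j$ of every $\phi_e$, $e\ni j$, with $\tau$. By
Definition~\ref{def:unbiased}, this preserves the joint law of the
interactions. The claim follows because $\Gamma_j$ is transitive.

As $\sum_{x^\gamma}\pi(x^\gamma)f_\gamma(x)=1$, each $\bar f_\gamma$ has mean
one under $\pi$. Apply Lemma~\ref{lem:finner} again, now to the independent
coordinates of $x\sim\pi$, using admissibility at single indices. This gives
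\[
\sum_x\pi(x)\prod_\gamma\bar f_\gamma(x^\gamma)^{w_\gamma}\le1 .
\]
Together with Eqs.~\eqref{eq:A1} and~\eqref{eq:A2}, this proves
Eq.~\eqref{eq:main}. The two consequences follow from Jensen's and Markov's
inequalities.
\end{proof}

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

The remaining appendices concern spins. The local field at $i$ is
$h_i=\sum_{e\ni i}J_ex_{e\setminus i}$, and the conditional mean of $x_i$ given
the other spins is $\tanh h_i$. With $\psi(h)=h\tanh h-\ln\cosh h$, put
\[
S_i:=\ln2-H(X_i|\bm X_{-i})=\av{\psi(h_i)},\qquad S:=\sum_iS_i=B+\N .
\]
For any distribution of spins, any $\gamma\not\ni i$ and any function $y$ of
$x^\gamma$, Eq.~\eqref{eq:gibbsvar} gives
\begin{equation}\label{eq:test}
\ln2-H(X_i|\bm X^\gamma)\ge\av{x_iy-\ln\cosh y}.
\end{equation}

\begin{lemma}\label{lem:info}
Let $J_e=m_e+\sigma_eg_e$ with independent standard Gaussians $g_e$. Put
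$\bar\mu=\E\mu$ and $q_e=\E\av{x_e}^2$. Then $\E\N=I+\bar D$, where
$I=\E D(\mu\|\bar\mu)$ and $\bar D=D(\bar\mu\|u)$, and
\[
I\ge\tfrac12\sum_e\sigma_e^2(1-q_e)^2 .
\]
\end{lemma}
\begin{proof}
The identity follows by averaging $\ln(\mu/u)=\ln(\mu/\bar\mu)+\ln(\bar\mu/u)$.
The term $I$ is the relative entropy of the joint law of $(x,\bm g)$ with
respect to the product of its marginals. Gaussian integration by parts gives
$\lambda_e:=\E[g_e\av{x_e}]=\sigma_e(1-q_e)$. Equation~\eqref{eq:gibbsvar} with
$F=\sum_e\lambda_eg_ex_e$ then yields
$\sum_e\lambda_e^2\le I+\frac12\sum_e\lambda_e^2$.
\end{proof}

\begin{proof}[Proof of part (A)]
We use the Gaussian H\"older inequality~\cite[Theorem~1]{chen}: if $(\xi_i)$ is
a centred Gaussian vector whose covariance satisfies
$T\preceq p\,\mathrm{diag}(T_{11},\dots,T_{nn})$, then
$\E\prod_iF_i(\xi_i)^{1/p}\le\prod_i(\E F_i(\xi_i))^{1/p}$ for all measurable
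$F_i\ge0$. For fixed $x$, the variables $\xi_i=x_ih_i$ have covariance
\[
T=\sum_e\sigma_e^2\bm1_e\bm1_e^{\top}
\preceq\sum_e|e|\sigma_e^2\,\mathrm{diag}(\bm1_e)
\preceq\bar k\,\mathrm{diag}(s_1^2,\dots,s_n^2).
\]
Also $f_{\{i\}}(x)=1+\tanh\xi_i$ has mean one. Hence
$\E\prod_if_{\{i\}}(x)^{1/\bar k}\le1$, and Eqs.~\eqref{eq:A1}
and~\eqref{eq:sum} finish the proof.
\end{proof}

\begin{proof}[Proof of part (B)]
Fix $i$, and let $\av{\cdot}'$ be the Gibbs average with all terms containing
$i$ removed. It is independent of the couplings in $h_i$, and $h_i$ is Gaussian
with variance $s_i^2$ at each configuration. By Jensen's inequality, the $L^p$
norm of $\av{F(h_i)}'$ is therefore at most that of $F(s_ig)$, for a standard
Gaussian $g$.

Put $a=\av{\psi(h_i)\cosh h_i}'\ge0$ and $c=\av{\cosh h_i}'\ge1$. Then
$S_i=a/c$ lies between $a-a(c-1)$ and $a$. We have $\E a=s_i^2/2+O(s_i^4)$,
and $\E[a(c-1)]=O(s_i^4)$ by the Cauchy--Schwarz inequality. Since
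$\sum_is_i^2=v_1$, this proves the estimate for $\E S$. For any set $\alpha$
and any $j\in\alpha$, Pinsker's inequality now gives
\begin{equation}\label{eq:small}
\E\av{x_\alpha}^2\le\E\av{\tanh^2h_j}\le2\,\E S_j=O(\delta).
\end{equation}
The same bound holds for $\av{\cdot}'$, whose variances are no larger.

Lemma~\ref{lem:info} and Eq.~\eqref{eq:small} give $\E\N\ge v/2-O(\delta v)$.
For the converse, write $\N=\av{\Phi}-\ln\sum_xu(x)e^{\Phi(x)}$ with
$\Phi=\sum_eJ_ex_e$. Integration by parts gives $\E\av\Phi\le v$. Add the spins
one at a time, and put $\tau_i^2=\sum_{e:\max e=i}\sigma_e^2$. Step $i$
multiplies the normalised partition function by a Gibbs average of the
hyperbolic cosine of an independent field of variance $\tau_i^2$. By Jensen's
inequality, the mean logarithm of this factor is at least
$\E\ln\cosh(\tau_ig)\ge\tau_i^2/2-\tau_i^4/4$. Hence
$\E\N\le v/2+\delta v/4$.

Finally, $\av{x_i}=\av{\sinh h_i}'/c$ differs from $\av{h_i}'$ by $O(s_i^3)$ in
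$L^2$, and its fourth moment is $O(s_i^4)$. Since
$\N(X_i)=\av{x_i}^2/2+O(\av{x_i}^4)$, Eq.~\eqref{eq:small} gives
\[
\E\N(X_i)=\tfrac12\sum_{e\ni i}\sigma_e^2\,\E(\av{x_{e\setminus i}}')^2
+O(s_i^4)=\tfrac12\sigma_{\{i\}}^2+O(\delta s_i^2).
\]
Substituting into $\Omega=2\N-S-\sum_i\N(X_i)$ completes the proof.
\end{proof}

\section{Proof of the upper bounds in Theorem~\ref{thm:precision}}
\label{app:upper}

The proof uses both terms of $\nu:=\E\N=I+\bar D$. Large couplings carry large
errors, which increase $I$. Small couplings can produce a large $S$ only by
increasing $\bar D$. We may assume $n\ge2$. Put $s_i^2=\sum_j\sigma_{ij}^2$ and
fix $\delta\in(0,1)$.

\emph{Step 1: strongly correlated spins.} Let $Q_i=\max_{j\ne i}q_{ij}$,
attained at $j(i)$. Expand $\N$ by the chain rule in the order $1,\dots,n$ and
in the reverse order. All terms are non-negative, and in one of the two orders
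$j(i)$ precedes $i$. Also $H(X_i|X_j)$ is at most the entropy of the product
$X_iX_j$. Pinsker's inequality therefore gives
\[
2\N\ge\sum_i\big[\ln2-H(X_i|X_{j(i)})\big]\ge\tfrac12\sum_i\av{x_ix_{j(i)}}^2 .
\]
So $\sum_iQ_i\le4\nu$, and at most $4\nu/\delta$ spins lie outside
$U=\{i:Q_i\le\delta\}$. Lemma~\ref{lem:info} gives
$\sum_{i\in U}s_i^2\le4I/(1-\delta)^2$. Define
\[
A=\sum_{i\in U}(\E S_i-2s_i^2),\qquad M=\sum_{i\in U}\sum_jm_{ij}^2 .
\]
Using $S_i\le\ln2$ outside $U$, and the bound on the precision, we obtain
\begin{equation}\label{eq:C1}
\E S\le A+\frac{8I}{(1-\delta)^2}+\frac{4\nu\ln2}{\delta},
\qquad M\le\frac{4\kappa^2I}{(1-\delta)^2}.
\end{equation}

\emph{Step 2: removing the errors from the local fields.} For $\theta\in[0,1]$
let $\ell_\theta(z)=\theta z-\ln\cosh\theta z$. We first show that
\begin{equation}\label{eq:C2}
G(\theta):=\theta h\tanh h-\ln\cosh\theta h-(2\theta-\theta^2)\psi(h)\ge0 .
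\end{equation}
By symmetry, take $h\ge0$. The derivative
$G'(\theta)=h(\tanh h-\tanh\theta h)-2(1-\theta)\psi(h)$ is convex and vanishes
at $\theta=1$. Hence $G'(\theta)/(1-\theta)$ is non-increasing, and $G'$ can
change sign only from positive to negative. Since $G(0)=G(1)=0$,
Eq.~\eqref{eq:C2} follows. Averaging over $x_i$ first, we deduce
$\av{\ell_\theta(x_ih_i)}\ge(2\theta-\theta^2)S_i$.

Let $\bar h_i=b_i+\sum_jm_{ij}x_j$. The function $\ell_\theta$ is concave, so
\[
\ell_\theta(x_ih_i)\le\ell_\theta(x_i\bar h_i)
+\eta_i(x)\sum_j\sigma_{ij}g_{ij}x_ix_j,
\]
where $\eta_i(x)=\ell_\theta'(x_i\bar h_i)\in[0,2\theta]$ does not depend on
$\bm g$. By Gaussian integration by parts, the last term has mean
$\sum_j\sigma_{ij}^2\,\E\,\mathrm{Cov}_\mu(\eta_ix_ix_j,x_ix_j)\le2\theta
s_i^2$. As $\theta\le2\theta-\theta^2$, this gives
\begin{equation}\label{eq:C3}
\sum_{i\in U}\av{\ell_\theta(x_i\bar h_i)}_{\bar\mu}\ge(2\theta-\theta^2)A .
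\end{equation}

\emph{Step 3: revealing the spins in a random order.} Give the spins
independent uniform times $t_i\in(0,1)$, and expand $\bar D$ by the chain rule
in the order of these times. Drop the non-negative terms with $i\notin U$. For
$i\in U$ with $t_i=t$, apply Eq.~\eqref{eq:test} to $\bar\mu$ with
\[
y=\theta(t)\Big(b_i+\frac1t\sum_{j:\,t_j<t}m_{ij}x_j\Big),
\]
where $\theta(t)\in[0,1]$ is continuous and $O(t)$. Given $x$ and $t_i=t$, the
variable $y$ has mean $\theta\bar h_i$ and variance
$\theta^2t^{-1}(1-t)\sum_jm_{ij}^2$. Since $(\ln\cosh)''\le1$, the mean of
$\ln\cosh y$ exceeds $\ln\cosh\theta\bar h_i$ by at most half of this variance.
Averaging over the times and using Eq.~\eqref{eq:C3} yields
\begin{equation}\label{eq:C4}
\bar D\ge\int_0^1\Big[(2\theta-\theta^2)A-\theta^2\,\frac{1-t}{2t}\,M\Big]dt .
\end{equation}

\emph{Step 4: the bound for all $\kappa$.} If $A\le0$, Eq.~\eqref{eq:C1}
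suffices here and in Step~5, so assume $A>0$. Take $\delta=1/3$ and
$\theta=\lambda t$ with $\lambda=1/(1+\kappa)$. Equation~\eqref{eq:C4} gives
$\bar D\ge2\lambda A/3-\lambda^2M/12$, and $M\le9\kappa^2I$. Hence
$A\le\frac32(1+\kappa)\bar D+\frac98\kappa I$, and
\[
\E S\le A+18I+12\nu\ln2\le(\tfrac32\kappa+27)\nu .
\]
Since $B=S-\N$, this proves $K(\kappa)\le\frac32\kappa+26$.

\emph{Step 5: the asymptotic bound.} Let $\kappa$ be large and
$\delta=1/\ln\kappa$. Put
\[
r=\min\{\kappa,A/\nu\},\qquad
M_*=\frac{4\kappa^2(I+\delta\nu)}{(1-\delta)^2},\qquad
\varepsilon=\frac{2r\nu}{M_*}\le\frac1{2\delta\kappa}.
\]
Equation~\eqref{eq:C4} remains true with $A$ lowered to $r\nu$ and $M$ raised
to $M_*$. For $\theta=\varepsilon t/(\varepsilon t+1-t)$, its integrand is then
$r\nu\theta$. Therefore
\[
\bar D\ge r\nu\varepsilon\int_0^1\frac{t\,dt}{\varepsilon+1-t}
\ge r\nu\varepsilon\Big(\ln\frac1\varepsilon-1\Big)
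\ge\frac{2r^2\nu^2}{M_*}\big[\ln(2\delta\kappa)-1\big].
\]
Since $I+\bar D=\nu$, we have $4\bar D(I+\delta\nu)\le(1+\delta)^2\nu^2$. It
follows that
\[
r\le\frac{1+\delta}{1-\delta}\,\frac{\kappa}{\sqrt{2[\ln(2\delta\kappa)-1]}} .
\]
The right side is less than $\kappa$ for large $\kappa$, so $r=A/\nu$. The other
terms in Eq.~\eqref{eq:C1} are $O(\nu\ln\kappa)$. This proves the upper bound
in Eq.~\eqref{eq:K}, uniformly over ensembles. \qed

\section{Proof of the lower bound in Theorem~\ref{thm:precision}}
\label{app:lower}

Fix $\beta,\kappa>0$ and let $n\to\infty$. Take $b_i=0$, $m_{ij}=-\beta/n$ and
$\sigma_{ij}=\beta/(\kappa n)$. Write $Y=n^{-1/2}\sum_ix_i$. Without the errors
the distribution would be $\mu_0=ue^{-\beta Y^2/2}/z$, whose averages we denote
by $\av{\cdot}_0$. Jensen's inequality gives $\mu_0\le e^{\beta/2}u$. The
central limit theorem gives $z\to(1+\beta)^{-1/2}$ and
$\av{Y^2}_0\to1/(1+\beta)$.

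The error term $\xi(x)=\sum_{i<j}\sigma_{ij}g_{ij}x_ix_j$ has variance
$v_n\to v_\infty=\beta^2/(2\kappa^2)$. With $W=\av{e^{\xi-v_n/2}}_0$, we have
$\mu=\mu_0e^{\xi-v_n/2}/W$ and $\E W=1$. The covariance of $\xi(x)$ and
$\xi(x')$ is at most $v_\infty(x\cdot x'/n)^2$. For independent samples from
$\mu_0$, the bounded variable $x\cdot x'/n$ tends to zero in probability.
Hence $\E W^2\to1$, and $W\to1$ in $L^2$.

By Jensen's inequality, $W\ge\exp(\av\xi_0-v_n/2)$, where $\av\xi_0$ is a
centred Gaussian of variance at most $v_n$. So $1/W$ is bounded in every $L^p$
with $p<\infty$. It follows that $1/W\to1$ in $L^2$ and $\E\ln W\to0$.

For $F=Y^2$ and for $F=\xi$, the variable $\av{Fe^{\xi-v_n/2}}_0$ is bounded in
$L^2$. Therefore $\E\av F=\E\av{Fe^{\xi-v_n/2}}_0+o(1)$, which gives
$\E\av{Y^2}\to1/(1+\beta)$ and $\E\av\xi\to v_\infty$. From
$\N=\av{\xi-\beta Y^2/2}-v_n/2-\ln W-\ln z$ we obtain
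\[
\limsup_{n\to\infty}\E\N\le\tfrac12\ln(1+\beta)+\frac{\beta^2}{4\kappa^2}.
\]

To bound $S$, use Eq.~\eqref{eq:test} with
$y=\bar h_i=-\beta(\sqrt n\,Y-x_i)/n$, and $\ln\cosh y\le y^2/2$. Since
$\sum_ix_i\bar h_i=\beta(1-Y^2)$ and $\sum_i\bar h_i^2\le\beta^2(Y^2+1/n)$,
\[
\liminf_{n\to\infty}\E S\ge\frac{\beta^2}{1+\beta}-\frac{\beta^2}{2(1+\beta)}
=\frac{\beta^2}{2(1+\beta)} .
\]
Consequently
\[
K(\kappa)+1\ge\frac{\beta^2/(1+\beta)}{\ln(1+\beta)+\beta^2/(2\kappa^2)} .
\]
For $\beta=\kappa\sqrt{2\ln\kappa}$, the right side is
$(1+o(1))\,\kappa/\sqrt{2\ln\kappa}$. These ensembles have zero field, so
$\N=C$, and the last assertion of the theorem follows as well. \qed

\begin{thebibliography}{99}

\bibitem{rosas2019}
F.~E. Rosas, P.~A.~M. Mediano, M.~Gastpar, and H.~J. Jensen, ``Quantifying
high-order interdependencies via multivariate extensions of the mutual
information,'' Phys. Rev. E \textbf{100}, 032305 (2019), arXiv:1902.11239.

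\bibitem{robiglio}
T.~Robiglio \emph{et al.}, ``Synergistic signatures of group mechanisms in
higher-order systems,'' Phys. Rev. Lett. \textbf{134}, 137401 (2025).

\bibitem{matsuda}
H.~Matsuda, ``Physical nature of higher-order mutual information: Intrinsic
correlations and frustration,'' Phys. Rev. E \textbf{62}, 3096 (2000).

\bibitem{rosas2022}
F.~E. Rosas \emph{et al.}, ``Disentangling high-order mechanisms and high-order
behaviours in complex systems,'' Nat. Phys. \textbf{18}, 476 (2022).

\bibitem{perez}
F.~J. P\'erez-Reche, ``Higher-order interactions in complex systems:
Mechanisms, behaviour, representation and reducibility,'' arXiv:2609.20142.

\bibitem{caprioglio}
E.~Caprioglio, P.~A.~M. Mediano, and L.~Berthouze, ``Synergistic motifs in
Gaussian systems,'' arXiv:2505.24686.

\bibitem{liardi}
A.~Liardi, F.~E. Rosas, D.~Marinazzo, T.~F. Varley, M.~Gastpar, and
P.~A.~M. Mediano, ``Statistical dark matter: Synergy is everywhere but is hard
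to capture,'' arXiv:2610.03764.

\bibitem{varley}
T.~F. Varley, ``The many faces of multivariate information,'' preprint (2026).

\bibitem{menesse}
G.~Menesse \emph{et al.}, ``Interaction-order decomposition as a unifying
framework for multivariate information measures,'' arXiv:2612.30410.

\bibitem{finner}
H.~Finner, ``A generalization of H\"older's inequality and some probability
inequalities,'' Ann. Probab. \textbf{20}, 1893 (1992).

\bibitem{tanaka}
F.~Tanaka and S.~F. Edwards, ``Analytic theory of the ground state properties
of a spin glass. I. Ising spin glass,'' J. Phys. F \textbf{10}, 2769 (1980).

\bibitem{waclaw}
B.~Wac{\l}aw and Z.~Burda, ``Counting metastable states of Ising spin glasses
on arbitrary graphs,'' arXiv:0801.1224.

\bibitem{radhakrishnan}
J.~Radhakrishnan, ``An entropy proof of Bregman's theorem,'' J. Combin. Theory
Ser. A \textbf{77}, 161 (1997).

\bibitem{shearer}
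F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer, ``Some intersection
theorems for ordered sets and graphs,'' J. Combin. Theory Ser. A \textbf{43},
23 (1986).

\bibitem{gallager}
R.~G. Gallager, \emph{Low-Density Parity-Check Codes} (MIT Press, 1963).

\bibitem{shokrollahi}
M.~A. Shokrollahi, ``New sequences of linear time erasure codes approaching the
channel capacity,'' in \emph{Proc. AAECC-13} (Springer, 1999).

\bibitem{tse}
G.~Tononi, O.~Sporns, and G.~M. Edelman, ``A measure for brain complexity:
Relating functional segregation and integration in the nervous system,'' Proc.
Natl. Acad. Sci. USA \textbf{91}, 5033 (1994).

\bibitem{chen}
W.-K. Chen, N.~Dafnis, and G.~Paouris, ``Improved H\"older and reverse H\"older
inequalities for Gaussian random vectors,'' Adv. Math. \textbf{280}, 643
(2015).

\end{thebibliography}

\end{document}
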